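# On Reweighing Logistic Regression under Data Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fair classifiers retrain logistic regression on reweighed data. Sharma et al. (2023) found that some of them are stable under under-representation and label bias, and that a randomized method is far more stable than its deterministic version. They asked for a theoretical explanation. We determine what reweighing can guarantee for ridge-regularized logistic regression, trained without sampling noise and without the sensitive attribute as a feature. Our main results are:

1. Its group-wise error rates can approximate any continuous functions of the bias, up to a cap set by the label balance. Nine features suffice for two groups.
2. Suppose its training error is at most $v$ under every weighting of $k$ groups. Then some weighting gives error at most $v$ on every group. If the assumption holds with a margin, a line search finds a weighting that achieves $kv/2$. For every fixed $k\ge3$, achieving any smaller constant factor is PPAD-hard.
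3. If $k$ is part of the input, then for every constant $v\in(0,1/4)$ it is PPAD-hard to find *any* linear classifier with error below $1/2-v$ on every group. Yet a mixture of $O(\log k)$ fits has error $O(v)$ on every group.

## 1 Introduction

Fair classifiers are often trained on data in which a group is under-represented or mislabeled. Standard toolkits respond by changing the weights of groups and labels and then calling a base classifier, usually logistic regression. Reweighing (`rew`) [3] does this once, and adaptive reweighing (`jiang_nachum`) [4] does it repeatedly. The reductions approach [5] returns either a mixture of such fits (`exp_grad`) or a single one (`grid_search`).

Sharma et al. [1] compare these methods by injecting the biases of Blum & Stangl [2] into the training data. On their datasets, `rew`, `jiang_nachum` and `exp_grad` are stable, while `grid_search` is not. They suggest that randomization may help, and they leave the stability of the two adaptive methods as an open problem.

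The usual analysis of these methods assumes that the base classifier minimizes the loss on which it is judged. Logistic regression does not, because it minimizes the logistic loss and is judged on error rates. This leads to our question: *what can reweighing guarantee for the base classifier that is actually used?*

**Our Contributions:** All our results are worst-case statements about the model in Section 3.

- **Any heatmap can occur.** Up to a cap, the group-wise false positive and false negative rates can approximate arbitrary continuous functions of the bias (Theorem 1). The number of features does not depend on these functions. Hence none of the three methods found stable in [1] is stable on all distributions (Corollary 1).
- **A sharp threshold for deterministic reweighing.** Let $v$ be the largest training error over all weightings of $k$ groups. Weights with worst-group error at most $v$ always exist (Proposition 1). Under a margin condition, the factor that can be reached efficiently is exactly $k/2$, unless PPAD is solvable in polynomial time (Theorem 2).
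- **Mixtures are computationally necessary.** When $k$ may grow, the hardness extends to every method that outputs one linear score with group-wise thresholds. The gap is essentially the largest possible: error $\epsilon$ against $1/2-\epsilon$ (Theorem 3).

Section 2 reviews related work, and Section 3 fixes notation. Section 4 treats stability and Section 5 treats computation. Section 6 discusses consequences. All proofs are in Appendix A.

## 2 Related Work

Blum & Stangl [2] and Sharma & Deshpande [6] give conditions under which exact error minimization, subject to equal opportunity, recovers from biased data. Asiaee & Aryan [7] study the invariance of equalized odds under group-wise prior shift. The reweighing bound in [1] controls the loss being minimized, so it is consistent with our results on error rates. The guarantees of [5] need a cost-sensitive error minimizer, and those of [8] for logistic regression concern the logistic loss.

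Convex surrogates are known to fail under label noise [11] and in fairness constraints [12]. Regularization paths can be exponentially long [13]. Theorem 1 goes beyond particular failures: below the cap, every continuous behavior occurs, in a fixed dimension.

Earlier hardness results for linear classifiers [15] and fair linear classifiers [14] rest on the difficulty of fitting a single distribution. In our instances, logistic regression itself fits every mixture of the groups. The closest result is by Larsen et al. [16], who use discrepancy to show that derandomizing multi-distribution learning is hard even when error minimization is easy. They allow improper outputs, where majority voting limits the gap to a factor of two. We consider linear outputs. We obtain an unbounded gap in general and an exact threshold for reweighing, in a setting where a good solution always exists.

We borrow several ideas.

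- Theorem 1 and Corollary 2 are analogues of the Sonnenschein–Mantel–Debreu theorem [17] and of Scarf's example [18].
- Proposition 1 applies Fan's minimax argument [19] and multiplicative weights [9, 10].
- Steering a convex learner with distant points is in the spirit of [11]. Evaluating a circuit by a linear program goes back to [25].
- Our elimination of triples in Theorem 2 is a continuous counterpart of the hardness of approximate Sperner [21].
- The self-composition in Theorem 3 resembles gap amplification for linear systems [24].

## 3 Theoretical Setup

There are $k$ groups, and labels are $y\in\{+1,-1\}$. Each *subgroup* $c=(y,s)$ has a finitely supported feature distribution $P_c$ on $\mathbb R^d$. The sensitive attribute $s$ is not a feature.

A *setting* is a probability vector $w=(w_{c,\tilde y})$. Its training distribution picks $(c,\tilde y)$ according to $w$, draws $x\sim P_c$, and gives $x$ the label $\tilde y$.

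The biases of [2] produce settings. Let $p_c$ be the true subgroup probabilities. Before normalization:

- minority positives have weight $\beta_{\rm pos}(1-\nu)p_c$ with label $+1$, and weight $\beta_{\rm pos}\nu p_c$ with label $-1$;
- minority negatives have weight $\beta_{\rm neg}p_c$;
- the majority is unchanged.

Reweighing by group and label turns one setting into another.

Fix a rational $\lambda>0$, and let $\ell(z)=\ln(1+e^{-z})$. The *fit* at $w$ is the minimizer $(\theta,b)$ of
$$\sum_{c,\tilde y}w_{c,\tilde y}\,\mathbb E_{x\sim P_c}\,\ell\big(\tilde y(\theta\cdot x+b)\big)+\lambda\|\theta\|^2 .$$
When both labels have positive weight, the fit is unique and continuous in $w$.

The *margin* of a point with true label $y$ is $y(\theta\cdot x+b)$. A margin at most $0$ counts as an error. Let $e_c(w)$ be the error rate of the fit on subgroup $c$. These are the group-wise false negative and false positive rates. For two groups, EODDS is the average of the two absolute gaps in these rates, as in [1].

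## 4 Instability of Fair Classifiers: Under-Representation and Label Bias

In a setting $w$, let $A$ and $A'$ be the total weights of true positives labeled correctly and incorrectly. Let $B$ and $B'$ be the corresponding weights for true negatives. For a compact set $W$ of settings on which $A>A'$ and $B>B'$, define
$$a^*(W)=\min_{w\in W}\frac{\min\{A-A',\,B-B'\}}{A+B}.$$
Without label bias, this ratio is the training error of the best constant classifier.

**Theorem 1.** *Let $W$ be such a set, with affine hull of dimension $m$. For every continuous $f:W\to[0,a^*(W)]^{2k}$ and every $\epsilon>0$, there are distributions $P_c$ on $\mathbb R^{m+2k+2}$ such that*
$$|e_c(w)-f_c(w)|\le\epsilon\qquad\text{for all } w\in W \text{ and all subgroups } c.$$

The proof is in Appendix A.2. Rare, distant points make the coefficients solve a convex program of our choice. Other points lie near the decision boundary and convert its solution into error rates.

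As an example, take two groups with balanced labels and a minority share of $1/4$. Let $\beta_{\rm pos},\beta_{\rm neg}\in[0.1,1]$ and $\nu\in[0,1]$. Then $m=3$ and $a^*\ge1/4$. So nine features suffice to approximate any four continuous functions of the bias with values in $[0,1/4]$.

**Remark 1.** Without label bias, the cap is optimal up to a factor of four. Suppose $A\ge B$. The optimality condition for $b$ says that the positives and negatives have equal total absolute residual, which is at most $B$. A false negative has residual at least $1/2$. So the average false negative rate is at most $2B/A\le4B$.

Call a fair classifier *gap-driven* if it has the following two properties.

- It runs a fixed number of rounds, and returns one of its fits or a mixture of them.
- For every $\delta>0$ there is a $\delta'>0$, independent of the bias, such that while all error-rate gaps seen so far are below $\delta'$, it flips no labels and moves the normalized weights by at most $\delta$.

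With equalized odds constraints and fixed hyperparameters, the iterative algorithms of [4, 5] are gap-driven on the range of biases below. Their net multipliers start at zero and move only in response to gaps.

**Corollary 1.** *Take two groups with all $p_c=1/4$, and let $\nu=0$ and $(\beta_{\rm pos},\beta_{\rm neg})\in[0.1,1]^2$. Each of the following can be achieved to any uniform accuracy with nine features.*

*(a) The four error rates of `rew` are any given continuous functions of the bias with values in $[0,1/3]$.*

*(b) The test error of a given gap-driven classifier is any given continuous function of the bias with values in $[0,1/3]$.*

Running longer need not help. Consider the multiplicative form of adaptive reweighing. In each round and for each label $y$, it multiplies the weight of the minority subgroup by $\exp(h\,{\rm gap}_y)$. Here ${\rm gap}_y$ is the minority's error rate on label $y$ minus the majority's.

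**Corollary 2.** *In the situation of Corollary 1, there is a distribution on which logistic regression trained without bias has all error rates at most $0.001$, and on which the following hold whenever $\min\{\beta_{\rm pos},\beta_{\rm neg}\}\le0.9$ and $0<h\le0.4$.*

*(a) Every iterate of this rule has EODDS at least $0.1$.*

*(b) The uniform mixture of the first $T$ iterates has EODDS at most $4/(hT)$.*

So a mixture can be fair when none of its components is. We next show that, with more groups, no efficient update rule closes the gap between mixtures and single models.

## 5 Hardness Theorems for Reweighing Classifiers

In this section, a *dataset* consists of $k$ finitely supported distributions over labeled points, one per group. Each contains both labels, and all numbers are rationals written in binary. We reweigh whole groups, so $w$ lies in the simplex $\Delta_k$.

Let ${\rm err}_s(w)$ be the error of the fit on group $s$, and put
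$$v=\sup_{w\in\Delta_k}\ \sum_s w_s\,{\rm err}_s(w).$$
A small $v$ means that logistic regression fits its training data under every under-representation of the groups.

**Proposition 1.** *For every dataset:*

*(a) Some $w$ with positive entries has $\max_s{\rm err}_s(w)\le v$.*

*(b) Start from any positive $w^1$, and let $w^{t+1}_s\propto w^t_s(1+h\,{\rm err}_s(w^t))$ with $h>0$. On group $s$, the uniform mixture of the first $T$ fits has error at most*
$$(1+h)\Big(v+\frac{\ln(1/w^1_s)}{hT}\Big).$$

Part (b) is the form of stability that survives Theorem 1. Under-representation of a group changes only $w^1$, so it costs logarithmically many extra rounds. Part (a) says that a single fit could do just as well. The difficulty is finding it.

To discuss running time we need a margin. For $\gamma>0$, define $v_\gamma$ like $v$, but count margins at most $\gamma$ as errors. Let $L\ge\gamma$ be a Lipschitz constant for the score of every data point as a function of $w$, in the $\ell_1$ norm.

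**Theorem 2.** *(a) Let $k\ge2$. Given a bound $V\ge v_\gamma$, a bisection with $O(1+\log(L/\gamma))$ fits finds $w$ with*
$$\max_s{\rm err}_s(w)\le\tfrac k2V.$$

*(b) Fix $k\ge3$ and rationals $V\in(0,2/k)$ and $\epsilon\in(0,1)$. It is PPAD-hard to find $w$ with*
$$\max_s{\rm err}_s(w)\le\big(\tfrac k2-\epsilon\big)V,$$
*even on datasets where $v_\gamma\le V$ and $\log(L/\gamma)$ is polynomial in the input size.*

Thus deterministic reweighing matches the guarantee of the mixture for two groups, and cannot do so efficiently from three groups onward. The proof is in Appendix A.6. In the hard instances, at most two groups are poorly served at any time, and each has weight at most about $1/k$. Weights that serve all groups well reveal a Brouwer fixed point.

One might hope to avoid the problem by using in-processing or threshold adjustment instead. The next theorem excludes this for linear classifiers.

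**Theorem 3.** *Fix a rational $\epsilon\in(0,1/4)$, and let $k$ be part of the input. On datasets with $v\le\epsilon$ and balanced labels in every group, it is PPAD-hard to find $\theta,b_1,\dots,b_k$ such that ${\rm sign}(\theta\cdot x+b_s)$ has error below $1/2-\epsilon$ on every group $s$.*

The proof is in Appendix A.7. The gap is essentially maximal, since a constant classifier has error $1/2$ on every group. On the same datasets, Proposition 1 shows that one fit has worst-group error at most $\epsilon$. It also finds a mixture of $O(\epsilon^{-1}\log k)$ fits whose error and pairwise EODDS are $O(\epsilon)$.

## 6 Discussion

### 6.1 Reweighing and Market Equilibria

Weights behave like prices, and ${\rm err}_s(w)-v$ behaves like excess demand. An exact error minimizer obeys the law of demand,
$$(w-w')\cdot({\rm err}(w)-{\rm err}(w'))\le0,$$
and this is what makes the search for weights a convex problem. Theorem 1 shows that logistic regression obeys no such law.

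Under-representation can therefore be computationally irreversible. Regard the weights in Proposition 1(a) as the true group proportions. Plain logistic regression on that population is accurate on every group. A dataset with equal group sizes is an under-represented version of it, and by Theorem 3, recovering a comparable linear classifier from that dataset is PPAD-hard.

### 6.2 Practical Recommendations

Toolkits should keep the iterates of a reweighing method, because their mixture has a guarantee that the last iterate lacks. If randomized decisions are unacceptable, a majority vote at most doubles each group's error, although it is no longer linear. If one linear model is required, the line search in Theorem 2 has the best worst-case factor among efficient methods that reweigh groups.

By Theorem 1, a bias-injection audit of logistic regression cannot be interpolated between grid points without assumptions on the data. Ridge least squares behaves differently. Along a segment of settings, Cramer's rule writes each score as a polynomial of degree at most $d+1$ divided by a positive determinant. Each error rate therefore has total variation at most $d+1$ along the segment.

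## 7 Conclusion

With logistic regression as the base classifier, the stability observed in [1] depends on the data. Mixtures retain a worst-group guarantee under any under-representation of the groups. A single reweighed fit can always match this guarantee, but $k/2$ is the best factor that can be found efficiently, unless PPAD is easy.

Our constructions use rare distant points and many points near the decision boundary, so they do not describe typical datasets. Two questions remain open. The first is which natural conditions on the data make adaptive reweighing converge. The second is whether Theorem 3 holds for a constant number of groups.

## References

1. M. Sharma, A. Deshpande, R. R. Shah. On comparing fair classifiers under data bias. arXiv:2302.05906, 2023.
2. A. Blum, K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? FORC 2020.
3. F. Kamiran, T. Calders. Data preprocessing techniques for classification without discrimination. *Knowl. Inf. Syst.*, 2012.
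4. H. Jiang, O. Nachum. Identifying and correcting label bias in machine learning. AISTATS 2020.
5. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML 2018.
6. M. Sharma, A. Deshpande. How far can fairness constraints help recover from biased data? ICML 2024.
7. A. Asiaee, K. Aryan. Fairness under group-conditional prior probability shift. arXiv:2602.05144, 2026.
8. E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth. Minimax group fairness: Algorithms and experiments. AIES 2021.
9. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
10. R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS 2017.
11. P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. *Mach. Learn.*, 2010.
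12. M. Lohaus, M. Perrot, U. von Luxburg. Too relaxed to be fair. ICML 2020.
13. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.
14. B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT 2017.
15. V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
16. K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS 2024.
17. G. Debreu. Excess demand functions. *J. Math. Econ.*, 1974.
18. H. Scarf. Some examples of global instability of the competitive equilibrium. *Int. Econ. Rev.*, 1960.
19. K. Fan. A minimax inequality and applications. *Inequalities III*, 1972.
20. R. Mehta. Constant rank bimatrix games are PPAD-hard. STOC 2014.
21. R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. FOCS 2024.
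22. C. Papadimitriou, B. Peng. Public goods games in directed networks. EC 2021.
23. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS 2022.
24. S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
25. D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.

## A Proofs

### A.1 A Simulation Lemma

A *program* is a family of functions on the box $[-2,2]^D$ of the form
$$\Phi_w(u)=\sum_i|\alpha_i(u)|+\sum_{c,\tilde y}w_{c,\tilde y}\,g_{c,\tilde y}(u),$$
with finitely many affine functions $\alpha_i$ and $g_{c,\tilde y}$. Since the weights sum to one, any fixed affine term can be absorbed into the $g_{c,\tilde y}$. An *$\eta$-minimizer* is a point whose value is within $\eta$ of the minimum over the box.

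A *test* is an affine function $\varphi$ on $\mathbb R^D$. For any affine $\varphi$, write $\hat\varphi=(\varphi(0),\varphi(0),\nabla\varphi)\in\mathbb R^{D+2}$. Let $\pi=A+B'$ be the weight of the training label $+1$.

**Lemma 1.** *Let $W$ be compact, and let $a\in(0,1)$ and $\chi>0$ satisfy, for all $w\in W$,*
$$(2\pi-1)(2\chi-a)=0,\qquad(1-a)(A-A')>2\chi(1-\pi),\qquad(1-a)(B-B')>2\chi\pi.\tag{1}$$
*Take a program and $\eta\in(0,1)$ such that all $\eta$-minimizers are interior to the box for every $w\in W$. Take a nonempty list of tests for each subgroup. Then there are distributions $P_c$ on $\mathbb R^{D+2}$ and numbers $\gamma,\zeta'>0$ with the following properties.*

*(a) A subgroup with label $y$ contains a* probe *$y\zeta'\hat\varphi$ for each of its tests $\varphi$. Its probes have equal mass. Their total mass is the same in all subgroups and lies in $[a-2\eta,a]$.*

*(b) For $w\in W$, write the fitted $\theta$ as $(\theta_1,\theta_2,U)$. Then $u=U/(\theta_1+\theta_2)$ is an $\eta$-minimizer of $\Phi_w$. The probe of $\varphi$ has margin above $\gamma$ if $\varphi(u)\ge\eta$, and negative margin if $\varphi(u)\le-\eta$. In each subgroup, the non-probe points with margin at most $\gamma$ have mass at most $2\eta$.*

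*(c) Suppose $a,\chi,A,A',B,B'$ are fixed rational constants and the other inputs are rational. Then the construction takes polynomial time, and $\gamma\ge2^{-\rm poly}$. Scores are $2^{\rm poly}$-Lipschitz in $w$, and the fit can be computed to polynomially many bits in polynomial time.*

*Proof.* By adding constants, assume that every $g_{c,\tilde y}$ is nonnegative on the box. We will choose a small $\kappa$, then a smaller $\zeta$, and then a large $M$. Constants in $O(\cdot)$ do not depend on these three numbers or on $w$.

**Construction.** Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors. Subgroup $c$ with label $y$ receives three kinds of points.

- *An easy point* of mass $1-a$. It is $\mathbf e_1$ if $y=+1$, and $-\mathbf e_2$ otherwise.
- *Near points* of total mass $a$. The probes $y\zeta\hat\varphi$ share mass $a(1-\eta)$. One more point, of mass $a\eta$, makes the mean of the near points zero.
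- *Far points* $Mz$, each of mass $1/M$, where $z$ runs through
$$\chi\mathbf e_1,\quad-\chi\mathbf e_2,\quad\pm\kappa\hat\alpha_i,\quad-\kappa\hat g_{c,+1},\quad\kappa\hat g_{c,-1}.$$

Every subgroup has the same total mass $1+O(1/M)$, and we normalize it. Finally we multiply all points by $M$, so that $\zeta'=M\zeta$. This proves (a) for large $M$.

For the analysis we undo both steps. This replaces the ridge term by $O(\|\theta\|^2/M^2)$ and changes neither $u$ nor any score.

**The limiting objective.** Put $p=\theta_1+b$, $q=\theta_2-b$ and $t=\theta_1+\theta_2=p+q$. Then $\theta\cdot\hat\varphi=t\varphi(u)$.

A far point $Mz$ with training label $\tilde y$ contributes $(-\tilde y\,\theta\cdot z)_++O((1+|b|)/M)$ to the loss. Consider a bounded region in which $\theta_1,\theta_2>0$ and $u$ lies in the box. There the objective equals
$$\Psi_w(b,p,q)+\kappa t\,\Phi_w(u)+O(\zeta+1/M),\tag{2}$$
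where
$$\begin{aligned}\Psi_w={}&a[\pi\ell(b)+(1-\pi)\ell(-b)]+\chi(2\pi-1)b\\&+(1-a)[A\ell(p)+A'\ell(-p)]+\chi(1-\pi)p\\&+(1-a)[B\ell(q)+B'\ell(-q)]+\chi\pi q.\end{aligned}$$

Let $\sigma$ be the sigmoid function. By (1), the first line has derivative $a(\sigma(b)-\frac12)$, so it is minimized at $b=0$.

Condition (1) also gives $A,B>0$, and hence $0<\pi<1$. The other two lines are therefore strictly convex and tend to $+\infty$ on the right. By (1), they have negative derivative at $0$. So their minimizers $p_w,q_w$ are positive and continuous in $w$.

Choose positive rationals $p_0,p_1$ with $p_w,q_w\in[3p_0,p_1-p_0]$ on $W$. Define the polytope
$$\Omega=\{|b|\le p_0,\quad p,q\in[2p_0,p_1],\quad\|U\|_\infty\le2t\}.$$
On $\Omega$ we have $\theta_1,\theta_2\ge p_0$ and $t\ge4p_0$. Moreover, $\Psi_w$ is strongly convex in $(b,p,q)$ there, uniformly in $w$.

**Locating the fit.** Consider the minimizer of the true objective over $\Omega$. Comparing it with the point $(b,p,q,U)=(0,p_w,q_w,0)$ in (2) gives
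$$\Psi_w-\min\Psi_w=O(\kappa+\zeta+1/M).$$
Changing only $U$ gives
$$\Phi_w(u)-\min\Phi_w=O\big((\zeta+1/M)/\kappa\big).$$
With our order of choices, $(b,p,q)$ is at distance less than $p_0$ from $(0,p_w,q_w)$, and $u$ is an $\eta$-minimizer. So this point is interior to $\Omega$. By convexity, it is the fit.

**The intercept.** Differentiate the true objective in the direction $(\theta_1,\theta_2,b)=(-1,1,1)$. This direction fixes $p,q,t$ and $U$. The contributions are as follows.

- The easy points contribute nothing.
- The scores of the near points move at unit speed. In each subgroup they have mean $b$ and lie within $O(\zeta)$ of $b$. So they contribute $a(\sigma(b)-\pi)+O(\zeta^2)$.
- The far points $M\chi\mathbf e_1$ and $-M\chi\mathbf e_2$ contribute $-\chi(1-\pi)+\chi\pi+O(1/M)$.
- The other far points have scores moving at unit speed. Together with the ridge term, they contribute $O(1/M)$.

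The sum is zero. By (1), $\sigma(b)-\frac12=O(\zeta^2+1/M)$. Hence $|b|\le p_0\zeta\eta$ when $\zeta$ is small and $M\ge\zeta^{-2}$.

The probe of $\varphi$ has margin $\zeta t\varphi(u)+yb$, and easy points have margin at least $2p_0$. All remaining points have total mass at most $2\eta$ for large $M$. This proves (b), with $\gamma=p_0\zeta\eta$.

**Efficiency.** Under the assumptions of (c), every hidden constant is polynomial in $D$, the number of terms, the magnitudes of the coefficients, and $1/\eta$. So $\kappa,\zeta,M$ can be chosen with polynomially many bits.

The easy points have constant mass and bounded scores on $\Omega$. Together with the ridge term, they make the true objective $2^{-\rm poly}$-strongly convex on $\Omega$. All gradients there are at most $2^{\rm poly}$. This gives the Lipschitz bound, and the ellipsoid method on $\Omega$ computes the fit. ∎

### A.2 Proof of Theorem 1

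Take $a$ slightly below $a^*(W)$, and put $\chi=a/2$. The inequalities in (1) become $A-A'>a(A+B)$ and $B-B'>a(A+B)$, and both hold.

Choose a linear map $\Pi$ into $\mathbb R^m$ that is injective on $W$ and satisfies $\|\Pi w\|_\infty\le1$ there. By the Stone–Weierstrass theorem, there is a polynomial map $E$ such that $E(\Pi w)$ is as close to $f(w)$ as we wish, uniformly on $W$. For $u=(x,z)\in\mathbb R^m\times\mathbb R^{2k}$ and small $\delta>0$, let
$$G(u)=\tfrac12\|u\|^2-\delta\,z\cdot E(x).$$

Powers of linear forms span the polynomials. So $-z\cdot E(x)=\sum_jr_j(n_j\cdot u)$ for some univariate polynomials $r_j$ and vectors $n_j$. Choose $C\ge0$ with $r_j''\ge-C$ on the ranges that arise from the box. Then
$$G(u)=\delta\sum_j\Big[r_j(n_j\cdot u)+\tfrac C2(n_j\cdot u)^2\Big]+\Big[\tfrac12\|u\|^2-\tfrac{\delta C}2\sum_j(n_j\cdot u)^2\Big].$$
For small $\delta$, the last bracket is a sum of squares of linear forms. Thus, on the box, $G$ is a sum of convex functions of linear forms.

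The piecewise linear interpolant of a convex function of one variable is an affine function plus a nonnegative combination of absolute values. Hence some program $\Phi_w$ is uniformly within $\eta=\delta^4$ of
$$G(u)-\Pi w\cdot x=\tfrac12\|x-\Pi w\|^2+\tfrac12\|z-\delta E(x)\|^2-\tfrac{\delta^2}2\|E(x)\|^2-\tfrac12\|\Pi w\|^2.$$

Let $(x,z)$ be an $\eta$-minimizer of $\Phi_w$. Comparing it with $(\Pi w,\delta E(\Pi w))$ gives $x=\Pi w+O(\delta)$. Comparing it with $(x,\delta E(x))$ gives $z=\delta E(x)+O(\delta^2)$. So $(x,z)$ is interior to the box, and
$$z/\delta=E(\Pi w)+O(\delta).$$

Give subgroup $c$ the tests $aj/n-z_c/\delta$ for $j=1,\dots,n$, and apply Lemma 1. Then $e_c(w)$ is within $O(1/n+\eta)$ of $z_c/\delta$ clipped to $[0,a]$. Choosing $a,E,\delta$ and $n$ in this order makes the total error at most $\epsilon$. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* Let $W$ consist of the settings without flipped labels that have $\pi\in[1/3,2/3]$. Then $m=3$ and $a^*=1/3$. Every biased setting has $\pi\in[0.35,0.65]$.

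(a) The method `rew` replaces the biased setting by the product of its two marginals, which lies in $W$. The group marginal determines $\beta_{\rm pos}+\beta_{\rm neg}$, and the label marginal then determines $\beta_{\rm pos}$. So the map from the bias to the reweighed setting is a continuous injection of a compact set. Transfer the given functions to its image, extend them to $W$ by Tietze's theorem, and apply Theorem 1.

(b) Extend the given function from the biased settings to $W$, and use it for all four coordinates of $f$. Apply Theorem 1 with accuracy $\epsilon'$. Every fit in $W$ then has gaps at most $2\epsilon'$.

Fix a small $\delta$ and take $\epsilon'<\delta'/2$. By induction, every round uses a setting in $W$ within $\delta$ of the biased one. Uniform continuity of $f$ finishes the proof. ∎

*Corollary 2.* Let $z\in[-3,0.6]^2$ be the logarithms of the two minority weights, relative to a majority subgroup. On the corresponding settings, $a^*>1/4$. The rule starts at $z^1=(\ln\beta_{\rm pos},\ln\beta_{\rm neg})$, which has $\|z^1\|>0.1$. It updates $z^{t+1}=z^t+h\,{\rm gap}(z^t)$.

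Let $g(z)$ be the vector $0.24\,z/\max\{\|z\|,0.1\}$, rotated by an angle that depends continuously on $\|z\|$. Take this angle to be $0^\circ$ for $\|z\|\le0.2$ and $180^\circ$ for $\|z\|\ge0.3$. Apply Theorem 1 with accuracy $0.001$, minority rates $(g_y)_+$ and majority rates $(-g_y)_+$. The claim about unbiased data follows from $g(0)=0$.

Each step has length at most $0.1$. If $|z_y|\ge0.5$, then $g_y$ points toward zero and $|g_y|>0.02$. So the iterates stay in the square.

If $0.1\le\|z\|\le0.2$, then ${\rm gap}(z)\cdot z>0$, so the step increases $\|z\|$. Hence $\|z^t\|\ge0.1$ for all $t$. This gives $\|{\rm gap}(z^t)\|\ge0.23$, which proves (a).

The gap vector of the mixture is $(z^{T+1}-z^1)/(hT)$, which proves (b). ∎

### A.4 Proof of Proposition 1

(a) Let $\bar e_s(w)$ be the mean over group $s$ of $1-{\rm margin}/\gamma$, clipped to $[0,1]$. It is continuous in $w$ and at least ${\rm err}_s(w)$. Also $\sum_sw_s\bar e_s(w)\le v_\gamma$.

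So every $w$ lies in the closed set $\{\bar e_s\le v_\gamma\}$ for some $s$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this covering property have a common point. At that point all errors are at most $v_\gamma$.

Next, $v_\gamma\to v$ as $\gamma\to0$. To see this, take $\gamma_n\to0$ and near-maximizers $w_n$, and pass to a subsequence with $w_n\to w$. Every point with positive margin at $w$ eventually has margin above $\gamma_n$ at $w_n$. Hence $\limsup v_{\gamma_n}\le v$.

Errors take finitely many values, so some $w$ has all errors at most $v$. Positive margins persist under small changes of $w$, so $w$ can be taken positive.

(b) The unnormalized total weight grows by a factor of at most $1+hv$ per round. Since $(1+h)^x\le1+hx$ on $[0,1]$,
$$w^1_s(1+h)^{\sum_t{\rm err}_s(w^t)}\le e^{hvT}.$$
Take logarithms and use $\ln(1+h)\ge h/(1+h)$. ∎

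### A.5 Simulating Circuits

A *circuit* has inputs $\xi_1,\dots,\xi_I$ and gates $z_g=(\Lambda_g)_+$ for $g=1,\dots,G$. Each $\Lambda_g$ is a rational affine function of the inputs and the earlier gates. Such circuits can compute maxima and minima. A test is now an affine function of all inputs and gates.

**Lemma 2.** *Fix a rational $a\in(0,1)$. Suppose we are given, with rational coefficients:*

- *a circuit, and numbers $\omega,\eta_0\in(0,1)$;*
- *a linear form $\psi_i(w)$ for each input, with $|\psi_i|\le1$ on $\Delta_k$;*
- *a nonempty list of tests for each group.*

*In polynomial time we can build a dataset with balanced labels, and a margin $\gamma$ with $\log(L/\gamma)$ polynomial, such that the following holds. For each $w\in\Delta_k$ there is a $\xi\in[0,1]^I$ with*
$$\xi_i=1\ \text{ if }\ \psi_i(w)\ge\omega,\qquad\xi_i=0\ \text{ if }\ \psi_i(w)\le-\omega.$$
*For rational $w$, this $\xi$ can be computed to polynomially many bits in polynomial time. When the tests are evaluated on the circuit with input $\xi$:*

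*(a) The mass of group $s$ with margin at most $\gamma$ is at most $\eta_0$ plus $a$ times the fraction of its tests with value below $\eta_0$.*

*(b) If all tests of group $s$ have value at most $-\eta_0$, then ${\rm err}_s(w)\ge a-\eta_0$.*

*Suppose further that one group has the constant $1$ as its only test. Then:*

*(c) From any classifier ${\rm sign}(\theta\cdot x+b_s)$ with error below $(a-\eta_0)/2$ on every group, we can compute real values of the variables at which every group has a positive test. These values need not obey the gates.*

*Proof.* Let the integer $C\ge1$ bound the sum of the absolute coefficients of every $\Lambda_g$, including the constant term. Replace $z_g$ by $z_g/C^g$ and rewrite the tests accordingly. We may then assume that these sums are at most $1$. In particular, inputs in $[0,1]$ give gate values in $[0,1]$.

With $\delta=\omega/4$ and $u=(\xi,z)$, use the program
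$$\Phi_w(u)=\sum_i\big(|\xi_i|+|1-\xi_i|-\psi_i(w)\xi_i\big)+\sum_g\delta^g\big(|z_g|+|z_g-\Lambda_g(u)|-z_g\big).$$

Given $u$, set $\xi_i^*=1$ if $\psi_i\ge\omega$, and $\xi_i^*=0$ if $\psi_i\le-\omega$. Otherwise let $\xi_i^*$ be $\xi_i$ clipped to $[0,1]$. Let $u^*$ be the exact evaluation of the circuit on $\xi^*$. Put
$$r_0=\|\xi-\xi^*\|_1,\qquad r_g=|z_g-\Lambda_g(u)_+|.$$
By induction on $g$, we have $|\Lambda_g(u)-\Lambda_g(u^*)|\le\sum_{j<g}r_j$ and $\|u-u^*\|_\infty\le\sum_jr_j$.

The first sum in $\Phi_w$ drops by at least $\omega r_0$ when $u$ is replaced by $u^*$. For the second sum, note that
$$|z|+|z-\Lambda|-z\ge(-\Lambda)_++|z-\Lambda_+|,$$
with equality at $z=\Lambda_+$. Therefore
$$\Phi_w(u)-\Phi_w(u^*)\ge\omega r_0+\sum_{g\ge1}\delta^g\Big(r_g-\sum_{j<g}r_j\Big)\ge\tfrac12\delta^{G}\|u-u^*\|_\infty.$$

So we can choose $\eta\le\eta_0/2$, with polynomially many bits, such that every $\eta$-minimizer $u$ is interior to the box and satisfies $|\varphi(u)-\varphi(u^*)|\le\eta_0/2$ for all tests.

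Apply Lemma 1 with $A=B=\frac12$, $A'=B'=0$ and $\chi=(1-a)/4$. Both subgroups of a group receive that group's tests. Parts (a) and (b) follow, with $\xi^*$ as the required input. The efficiency claims follow from Lemma 1(c).

For (c), the two probes of a test $\varphi$ in group $s$ have margins $\zeta'\theta\cdot\hat\varphi\pm b_s$. If $\theta\cdot\hat\varphi\le0$, at least one of them is misclassified. So every group has a test with $\theta\cdot\hat\varphi>0$.

The constant test gives $\theta_1+\theta_2>0$. Then $u=U/(\theta_1+\theta_2)$ has the required property. ∎

### A.6 Proof of Theorem 2

**(a)** Put $\alpha=kV/2$. If uniform weights give error at most $\alpha$ on all groups, stop. Otherwise pick a group $s$ with larger error, and let $w(t)$ move linearly from the uniform weights at $t=0$ to the vertex $s$ at $t=1$. At $t=1$ we have ${\rm err}_s\le V\le\alpha$.

Bisection finds $t_1<t_2$ such that
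$${\rm err}_s(w(t_1))>\alpha\ge{\rm err}_s(w(t_2)),\qquad2L(t_2-t_1)\le\gamma.$$
Let $w=w(t_2)$. At $w$, more than an $\alpha$ fraction of group $s$ has margin at most $\gamma$.

Along the whole path, $w_s+w_j\ge2/k$ for every $j\ne s$. Hence
$$w_s\alpha+w_j\,{\rm err}_j(w)<v_\gamma\le\frac{2\alpha}k\le(w_s+w_j)\alpha.$$
This gives ${\rm err}_j(w)<\alpha$ for every $j\ne s$.

**(b)** Mehta [20] shows that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with additions, rational constants, rational multiples and maxima.

It suffices to find a point $P$ with $\|P-F(P)\|_\infty\le2\tau$, for a suitable $\tau=2^{-\rm poly}$. Indeed, minimizing this residual over the linear piece containing $P$ is a linear program. Its optimal value has polynomially many bits, so it must be zero.

**A gadget on three coordinates.** For $x\in[0,1]^3$, let $\mu=\min_ix_i$ and
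$$P=(\tfrac12,\tfrac12)+4(x_1-x_3,\ x_2-x_3).$$
Let $\bar P$ be $P$ clipped to $[0,1]^2$. Let $(E_1,E_2)$ be $(\frac12,\frac12)-F(\bar P)$ clipped to $[-\mu,\mu]^2$. Define
$$Y=4x+(E_1,E_2,0),\qquad R_i(x)=\min\Big\{1,\ \frac{Y_i-\min_jY_j}\tau\Big\}.$$
The map $R$ has a circuit of polynomial size. It has three properties.

1. $R(x)$ has a zero coordinate.
2. Zero coordinates of $x$ remain zero, because $\mu=0$ gives $Y=4x$.
3. If $\max_ix_i=1$ and $\max_iR_i(x)<1$, then $\|\bar P-F(\bar P)\|_\infty<\tau$.

To prove the third property, note that the coordinates of $Y$ differ by less than $\tau\le1$. If $\mu<1/2$, two of them would differ by at least $4(1-\mu)-2\mu>1$. So $\mu\ge1/2$, and clipping does not change $(E_1,E_2)$.

It follows that $Y_i-Y_3=P_i-F_i(\bar P)$ for $i=1,2$. Clipping $P$ only brings it closer to $F(\bar P)$, which proves the property.

**The instance.** The circuit starts from $x=\xi\in[0,1]^k$ and applies $R$ to each triple of coordinates in turn. By properties 1 and 2, the final vector $x$ has at most two nonzero coordinates, and they lie in the support of $\xi$.

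Give group $s$ the single test $\frac12-x_s$. Apply Lemma 2 with
$$a=\frac{(k-\epsilon)V}2,\qquad\omega=\eta_0=\frac{\epsilon V}{5k},\qquad\psi_s(w)=\Big(\frac1k+\omega\Big)\sum_jw_j-w_s.$$
If $\xi_s>0$, then $w_s<1/k+2\omega$. So Lemma 2(a) gives
$$v_\gamma\le2a\Big(\frac1k+2\omega\Big)+\eta_0\le V.$$

**Decoding.** Suppose $w$ has all errors at most $(k/2-\epsilon)V$, which is less than $a-\eta_0$. By Lemma 2(b), no coordinate of the final $x$ equals $1$. On the other hand, some $w_s\le1/k$, so some $\xi_s=1$.

Thus one application of $R$ lowers the maximum of its triple from $1$. By property 3, its point $\bar P$ has residual below $\tau$.

The circuit and $F$ are $2^{\rm poly}$-Lipschitz. Computing $\xi$ to polynomially many bits and checking every triple therefore yields a point with residual at most $2\tau$. ∎

### A.7 Proof of Theorem 3

A *threshold game* specifies sets $N_1,\dots,N_n\subseteq[n]$. A vector $\bar x\in[0,1]^n$ is a *$\tau$-equilibrium* if, for every $i$,
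$$\sum_{j\in N_i}\bar x_j<\tfrac12-\tau\ \Rightarrow\ \bar x_i\ge1-\tau,\qquad\sum_{j\in N_i}\bar x_j>\tfrac12+\tau\ \Rightarrow\ \bar x_i\le\tau.$$
For some constant $\tau>0$, finding a $\tau$-equilibrium is PPAD-hard [22, 23].

Choose a constant $m$ with $(3/4)^m\le\epsilon/4$, and put $r=\tau/(3n)$.

**The circuit.** Take a tree of depth $m$. Each internal node $\rho$ has $4n$ children, written $(\rho,i,\pm,1)$ and $(\rho,i,\pm,2)$ for $i\in[n]$.

Every node has a scale $t_\rho$, and the root has scale $1$. An internal node also has inputs $\xi_{\rho,i}$ and gates
$$x_{\rho,i}=(t_\rho+\xi_{\rho,i}-1)_+.$$
Put $H_{\rho,i}=\frac1n\big(\frac12t_\rho-\sum_{j\in N_i}x_{\rho,j}\big)$. Each child $\rho'$ has scale $t_{\rho'}=(\Lambda_{\rho'})_+$, where $\Lambda_{\rho'}$ is given by the table.

| Child $\rho'$ | $(\rho,i,+,1)$ | $(\rho,i,+,2)$ | $(\rho,i,-,1)$ | $(\rho,i,-,2)$ |
|---|---|---|---|---|
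| $\Lambda_{\rho'}$ | $t_\rho-x_{\rho,i}$ | $H_{\rho,i}$ | $x_{\rho,i}$ | $-H_{\rho,i}$ |

Each internal node thus holds a scaled copy of the game. Both "$+$" children have positive scale when player $i$ should move up. Both "$-$" children have positive scale when she should move down. For inputs in $[0,1]$, induction gives $0\le x_{\rho,i}\le t_\rho\le1$.

**The groups.** There is one group for each of the single tests
$$1,\qquad x_{\rho,i}+r^m,\qquad t_\rho-x_{\rho,i}+r^m,\qquad t_{\rho'}-\Lambda_{\rho'}+r^m.\tag{3}$$

A *strategy* is a subtree built as follows. Start at the root. At each internal node reached, pick one player and one sign, and include the two corresponding children. There is one group for each strategy. Its tests are $r^m-t_\rho$, for its $2^m$ leaves $\rho$. The number of strategies is $(2n)^{2^m-1}$, which is polynomial in $n$.

Given weights $w$, define the *mass* of a node by
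$$\mu(\rho)=2^{-{\rm depth}(\rho)}\sum_{\text{strategies }S\ni\rho}w_S.$$
The children $(\rho,i,\pm,1)$ and $(\rho,i,\pm,2)$ have equal mass. Let $\mu^\pm_{\rho,i}$ be the sum of their masses. Then $\sum_i(\mu^+_{\rho,i}+\mu^-_{\rho,i})=\mu(\rho)$.

Let $I$ be the number of inputs. Apply Lemma 2 with
$$\psi_{\rho,i}=\mu^+_{\rho,i}-\mu^-_{\rho,i},\qquad a=1-\epsilon,\qquad\omega=\frac\epsilon{4I},\qquad\eta_0=\min\Big\{r^m,\frac\epsilon4\Big\}.$$

**The promise holds.** Fix $w$, and evaluate the circuit on the input $\xi$ from Lemma 2. Call a node *alive* if its scale is positive, and *dead* otherwise. All children of a dead node are dead.

Fix an alive node $\rho$ and a player $i$, and write $\mu^\pm=\mu^\pm_{\rho,i}$. At most one of the two children with last index $2$ is alive. It has mass at most $\frac12\max\{\mu^+,\mu^-\}$. There are three cases.

- If $\mu^+-\mu^-\ge\omega$, then $x_{\rho,i}=t_\rho$, so $(\rho,i,+,1)$ is dead. The alive children for player $i$ have mass at most $\frac12(\mu^++\mu^-)$.
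- If $\mu^--\mu^+\ge\omega$, then $x_{\rho,i}=0$, so $(\rho,i,-,1)$ is dead. The same bound holds.
- Otherwise, their mass is at most $\frac12\max\{\mu^+,\mu^-\}+\frac12(\mu^++\mu^-)\le\frac34(\mu^++\mu^-)+\omega$.

Summing level by level, the alive leaves have total mass at most $(3/4)^m+I\omega\le\epsilon/2$.

The tests in (3) and the tests of dead leaves all have value at least $r^m\ge\eta_0$. By Lemma 2(a), the training error is at most $\epsilon/2+\eta_0\le\epsilon$. Hence $v\le\epsilon$.

**Decoding.** Take a linear classifier with error below $1/2-\epsilon$ on every group. Since $1/2-\epsilon\le(a-\eta_0)/2$, Lemma 2(c) gives values of the variables at which every group has a positive test. In particular, all tests in (3) are positive.

For each internal node with $t_\rho>0$, let $\bar x_\rho$ be $x_\rho/t_\rho$ clipped to $[0,1]^n$. By (3),
$$|x_{\rho,i}-t_\rho\bar x_{\rho,i}|\le r^m.$$
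We claim that one of these polynomially many vectors is a $\tau$-equilibrium.

Suppose not. We build a strategy in which every node of depth $j$ has scale at least $r^j$. This holds at the root.

Let $\rho$ be such a node, of depth $j<m$. Some player $i$ violates an equilibrium condition at $\bar x_\rho$. Pick the sign $+$ if she violates the first condition, and $-$ if she violates the second. Both corresponding children satisfy $\Lambda_{\rho'}\ge\tau t_\rho/n-r^m$. By (3),
$$t_{\rho'}>\frac{\tau t_\rho}n-2r^m\ge3r^{j+1}-2r^m\ge r^{j+1}.$$

Every leaf of the resulting strategy has scale at least $r^m$. So its group has no positive test, which is a contradiction. Checking all the vectors $\bar x_\rho$ therefore finds a $\tau$-equilibrium in polynomial time. ∎
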